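# On the complexity of minmax-regret selection with locally dependent weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minmax-regret problem of choosing $p$ out of $m$ elements that are partitioned into blocks of size at most $d$. Weights within a block may be dependent, their scenarios being given by a list or by linear constraints, while different blocks vary independently. The case $d=1$ is the classical interval problem. We show that the problem is polynomially solvable for every fixed $d$, with the exponent of $m$ of order $d\log 2d$. Under the Exponential Time Hypothesis the exponent must be $\Omega(d)$, even if one block has two scenarios and all other blocks are single elements. We also obtain a dichotomy for scenario polytopes. Suppose that the graph recording which weights share a constraint is restricted to a hereditary class. Then the problem is polynomially solvable if the class has connected components of bounded size, and NP-hard otherwise.

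**Key words.** minmax regret – selection problem – dependent weights – parameterized complexity

## 1. Introduction

The difficulty of a minmax-regret problem depends on how the uncertainty is described. The standard illustration is the selection of $p$ out of $m$ elements with minimum total weight. Averbakh [1] proved that its minmax-regret version is polynomially solvable when every weight ranges independently over an interval, and NP-hard when there are two scenarios. He deduced that it is NP-hard over a general polytope, and attributed the positive result to the scenario set being a box. Conde [4] later improved the algorithm for boxes to $O(m\min\{p,m-p\})$. For an unbounded list of scenarios, no constant approximation factor is possible unless P = NP [10].

In a box no weight constrains any other, whereas with two scenarios one weight may determine all the rest. This suggests a question that, to our knowledge, has not been studied: *how much dependence between the weights can be allowed before polynomial solvability is lost?* For instance, the elements may be offers from many small suppliers, with prices that move together only within each supplier.

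We consider scenario sets that are Cartesian products over blocks of at most $d$ elements. Each factor is an arbitrary finite list or polytope. We know of no earlier polynomial algorithm even for $d=2$. The results are the following.

1) The problem is polynomially solvable for every fixed $d$ and any number of blocks. After preprocessing each block, $(2^dm)^{O(d\log 2d)}$ operations suffice. If only one block has more than one element, $(2^dm)^{O(d)}$ operations suffice.

2) Already in the latter case the problem is W[1]-hard in $d$, and under the Exponential Time Hypothesis (ETH) it requires time $m^{\Omega(d)}$. Under ETH, the exponent of $m$ is therefore optimal up to a constant factor in this case, and up to a factor $O(\log d)$ in general.

3) Among hereditary classes of dependence graphs for scenario polytopes, those with bounded components are the only tractable ones, unless P = NP.

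The closest model in the literature is the locally budgeted uncertainty of Goerigk and Lendl [7], which is also a product over a partition of the elements. They show that selection remains polynomial under the worst-case *cost* criterion. That objective is a sum over the blocks. The worst-case regret is not, because the competing solution can distribute its $p$ elements among the blocks differently.

Our algorithm begins, as in [1], by guessing a threshold $\gamma$. For $d\ge2$ the threshold leaves a duality gap that depends on the solution. The main step is to show that this gap can always be certified by $O(d\log 2d)$ blocks and $2d$ numbers. The proof borrows two ideas from work on knapsack problems with small items. One is the proximity argument of Lemma 2 [6,12,13]. The other is to use additive combinatorics to exchange items for more efficient items of the same total size [2,3,9].

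Section 2 states the problem. The algorithm is developed in Sect. 3, the lower bound in Sect. 4, and the dichotomy in Sect. 5.

## 2. Notation and definitions

Let $E$ be a set of $m$ elements, let $0<p<m$, and let $A$ be the family of $p$-element subsets of $E$. A *scenario* $S$ assigns a weight $w_e^S$ to each $e\in E$, and $F(S,X)=\sum_{e\in X}w_e^S$. Given a set $SS$ of scenarios, the worst-case regret of $X\in A$ is

$$Z(X)=\max_{S\in SS}\ \max_{Y\in A}\ \bigl(F(S,X)-F(S,Y)\bigr).$$

**Problem ROB.** Find $X\in A$ that minimizes $Z(X)$.

The optimal value is denoted $Z^*$. Suppose that $E$ is partitioned into nonempty *blocks* $E_1,\dots,E_n$ with $|E_i|\le d$, and that

$$SS=SS_1\times\dots\times SS_n,\qquad SS_i\subset\mathbb R^{E_i}.$$

Each $SS_i$ is nonempty, and is either a finite list of rational vectors or a polytope given by rational linear constraints. We call this case **Problem BLOCK($d$)**.

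We write $[k:l]$ for the set of integers from $k$ to $l$, and identify blocks with their indices. For $U\subseteq E_i$ and $k\in[0:|E_i|]$, let

$$f_i(U,k)=\max\{F(S,U)-F(S,V)\mid S\in SS_i,\ V\subseteq E_i,\ |V|=k\}.$$

All these values can be found by at most $4^dn$ linear optimizations over the sets $SS_i$. Since the blocks are independent,

$$Z(X)=\max\Bigl\{\sum_i f_i(X\cap E_i,k_i)\ \Big|\ \sum_i k_i=p\Bigr\}.\tag{1}$$

Given the values $f_i$, formula (1) can be evaluated in polynomial time by dynamic programming.

## 3. The case of independent blocks

Relaxing the constraint in (1) with a multiplier $\gamma$ gives

$$Z(X)\le \gamma p+\sum_i\max_k\bigl(f_i(X\cap E_i,k)-\gamma k\bigr).$$

For intervals this bound is attained by a suitable $\gamma$. For larger blocks it need not be. With $p=1$ and a single block having the scenarios $(1,1)$ and $(-1,-1)$, the regret is $0$ but the bound is at least $1$. We begin by describing the gap exactly.

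Fix $\gamma$. An *option* for block $i$ is a pair $(U,k)$, where $U\subseteq E_i$ and $k$ maximizes $f_i(U,k)-\gamma k$. A *shift* is a member of $J=[-d:d]\setminus\{0\}$. The *slack* of the option $(U,k)$ for the shift $j$ is

$$f_i(U,k)-f_i(U,k+j)+\gamma j,$$

or $+\infty$ if $k+j\notin[0:|E_i|]$. Slacks are nonnegative.

For $r\in[0:d-1]$, a *$(\gamma,r)$-configuration* consists of one option $(U_i,k_i)$ for each block, with

$$\sum_i|U_i|=p,\qquad \sum_i k_i=p-r.$$

It *represents* the set $X=\bigcup_iU_i$. Its *value* is $\Phi=\sum_if_i(U_i,k_i)$, and its slacks are denoted $s_i(j)$.

A *move* is a pair $(i,j)$ of a block and a shift, and it costs $s_i(j)$. A *plan* is a set of moves in distinct blocks whose shifts sum to $r$. Let $\sigma$ be the minimum cost of a plan. Finally, let $\Gamma$ be the set of all numbers $(f_i(U,k)-f_i(U,k'))/(k-k')$ with $k\ne k'$. Then $|\Gamma|\le 2^dd^2n$.

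**Lemma 1.** *a) Every $X\in A$ is represented by a $(\gamma,r)$-configuration with $\gamma\in\Gamma$ and $r\in[0:d-1]$.*

*b) For every $(\gamma,r)$-configuration representing $X$, the number $\sigma$ is finite and*

$$Z(X)=\Phi+\gamma r-\sigma.\tag{2}$$

*Proof.* a) Let $K^-(\gamma)$ and $K^+(\gamma)$ be the sums, over all blocks, of the smallest and of the largest maximizers of $f_i(X\cap E_i,k)-\gamma k$. Then $K^+(\min\Gamma)=m$ and $K^-(\max\Gamma)=0$. Strictly between consecutive members $\gamma<\gamma'$ of $\Gamma$, each block has a unique and constant maximizer. It is the smallest maximizer at $\gamma$ and the largest at $\gamma'$, so $K^-(\gamma)=K^+(\gamma')$.

Hence $K^-(\gamma)\le p\le K^+(\gamma)$ for some $\gamma\in\Gamma$. Switch the blocks one at a time from their smallest to their largest maximizer. Each switch raises the sum by at most $d$, so at some stage the sum lies in $[p-d+1:p]$.

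b) Plans of finite cost correspond to the vectors $(k_i+j_i)$ that are feasible in (1), where $j_i=0$ for a block without a move. The objective value of such a vector is $\Phi+\gamma r$ minus the cost of the plan. □

The value $\Phi$ can be minimized by dynamic programming. The obstacle is that $\sigma$ must be kept large at the same time. We therefore look for a lower bound on $\sigma$ that has a short description and can be enforced block by block.

Let $T$ be a set of blocks and let $\pi\in[0,\infty]^J$ be a vector of *prices*. A *$(T,\pi)$-plan* consists of moves in distinct blocks of $T$ together with any number of *virtual moves*, with all shifts summing to $r$. A virtual move with shift $j$ uses no block, costs $\pi_j$, and may be repeated. Let $\sigma(T,\pi)$ be the minimum cost of a $(T,\pi)$-plan. For fixed $\gamma$ and $r$, it depends on the configuration only through the options on $T$.

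**Observation 1.** If $s_i(j)\ge\pi_j$ for all $i\notin T$ and $j\in J$, then $\sigma\ge\sigma(T,\pi)$.

Indeed, the moves of a plan outside $T$ can be made virtual. We call $T$ *exact* if $\sigma=\sigma(T,\pi)$ for the prices

$$\pi_j=\min_{i\notin T}s_i(j),\tag{3}$$

where the minimum of the empty set is $\infty$. The set of all blocks is exact. To find small exact sets, we first recall a standard proximity argument.

**Lemma 2.** *A $(T,\pi)$-plan in which no nonempty collection of moves has total shift $0$ contains at most $2d-1$ moves.*

*Proof.* List the moves as follows. When the current sum of shifts is at most $0$, take a positive shift next. If any move remains, such a shift exists, because $r\ge0$. When the sum is positive, take a negative shift if one remains. If none remains, take the remaining moves in any order, so that the sum increases to $r$. All partial sums, including the initial $0$, lie in $[-d+1:d]$, and by hypothesis they are distinct. □

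Deleting moves with total shift $0$ never increases the cost. In particular, the minimum defining $\sigma(T,\pi)$ is attained.

**Lemma 3.** *Every configuration has an exact set of size at most $4d^2$. If at most one block has more than one element, it has an exact set of size at most $4d+1$.*

*Proof.* For each shift $j$, put into $T$ the $2d$ blocks with smallest $s_i(j)$, or all blocks if there are fewer. Take a cheapest $(T,\pi)$-plan with the fewest virtual moves and, subject to that, the fewest moves. Its cost is finite, and by Lemma 2 it has at most $2d-1$ moves. A virtual move with shift $j$ could thus be transferred, at no extra cost, to an unused block among those chosen for $j$. So there is no virtual move, and $T$ is exact.

In the second case, put the large block, if any, into $T$. The other blocks have finite slacks only for $j=\pm1$, so the construction is needed for these two shifts only. □

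Lemma 3 already leads to a polynomial algorithm for fixed $d$. To make the exponent nearly linear in $d$, we use a theorem of Scherk [14]: *if finite subsets $B,C$ of an abelian group both contain $0$, and $b+c=0$ with $b\in B$, $c\in C$ only for $b=c=0$, then $|B+C|\ge|B|+|C|-1$.* The following consequence is known in zero-sum theory.

**Lemma 4.** *Suppose that a list of at least $q$ residues modulo $q$ contains no residue more than $h$ times. Then some nonempty sublist of at most $h$ terms has sum $0$.*

*Proof.* Suppose not; in particular, $0$ is not in the list. Distribute the list into $h$ sets without repeated members, and add $0$ to each, obtaining $B_1,\dots,B_h$. The only representation of $0$ in $B_1+\dots+B_h$ is the trivial one. Repeated use of Scherk's theorem gives $|B_1+\dots+B_h|\ge1+\sum_l(|B_l|-1)>q$, which is impossible. □

**Lemma 5.** *Every configuration has an exact set of size at most $\tau(d)=\lceil436\,d\log_2 3d\rceil$.*

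*Proof.* We may assume that $n>\tau(d)$. We may also replace every infinite slack by $\sigma+1$. This leaves $\sigma$ unchanged and cannot increase the prices (3) or $\sigma(T,\pi)$. Hence a set that is exact after the replacement was exact before it.

We construct $T$ as $T_1\cup T_2$. The set $T_1$ will limit how often each shift is needed outside $T_1$, and $T_2$ will supply the blocks for those remaining moves.

*Step 1: bands.* Define

$$u_0=0,\qquad g_\nu=\lfloor u_\nu/2\rfloor+1,\qquad u_{\nu+1}=u_\nu+g_\nu,\qquad W_\nu=d\,2^{-u_\nu}.$$

For each $\nu$ with $W_\nu\ge1$, the shifts $j$ with $W_{\nu+1}<|j|\le W_\nu$ form two *bands*, one for each sign. The bands partition $J$.

Since $u_\nu\ge\nu$, at most $1+\log_2d$ values of $\nu$ occur, and $\sum_\nu W_\nu\le2d$. Since $2g_\nu\ge u_\nu+1\ge(3/2)^\nu$, we have $\sum_\nu1/g_\nu\le6$. Within a band we omit the index $\nu$. As $2g\le u+2$, every shift $j$ of the band satisfies

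$$\frac{W^2}{d|j|}\le2^{g-u}\le4\cdot2^{-g}.\tag{4}$$

*Step 2: the set $T_1$.* For each band and each *level* $h=1,2^g,2^{2g},\dots$, up to and including the first level that exceeds $3d$, perform the following *scan*.

Examine the moves $(i,j)$ with $j$ in the band in nondecreasing order of the *ratio* $s_i(j)/|j|$. Accept a move unless this scan has already accepted a move in the same block, or $h$ moves with the same shift. Stop when $3d$ moves have been accepted or the list is exhausted.

Let $T_1$ consist of the blocks of all moves accepted in any scan. The number of scans is at most

$$2\sum_\nu\Bigl(2+\frac{\log_23d}{g_\nu}\Bigr)\le16\log_23d,$$

so $|T_1|\le48\,d\log_23d$.

Call a shift *full* in a scan of level $h$ if that scan accepts $h$ moves with this shift. No shift is full at the last level. The *own scan* of $j$ is the scan of its band with the lowest level at which $j$ is not full.

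In its own scan, a move with shift $j$ can be rejected only because its block is already taken. Since $n>3d$, this scan therefore accepts exactly $3d$ moves. Let $\rho_j$ be the ratio of the last of them. All moves accepted in this scan have ratio at most $\rho_j$, and

$$s_i(j)\ge\rho_j|j|\qquad\text{for all } i\notin T_1,\tag{5}$$

since otherwise $(i,j)$ would have been accepted.

*Step 3: multiples of a shift.* Let $h$ be the level of the own scan of $j$, and put

$$h'=\lceil2hW/d\rceil,\qquad t_j=\lfloor h'W/|j|\rfloor .$$

We claim the following.

(∗) *Among any $d$ moves accepted in the own scan of $j$, there are some whose shifts sum to $bj$ for an integer $b\in[1:t_j]$.*

Group the $d$ moves by the residues of their shifts modulo $|j|$. A residue class contains at most $\lceil W/|j|\rceil\le2W/|j|$ shifts of the band, so a group has $c\le2hW/|j|$ moves. Keep $\min\{c,h'\}\ge c|j|/d$ of them. At least $|j|$ moves are kept in total. By Lemma 4, some nonempty collection of at most $h'$ kept moves has total shift divisible by $|j|$. These shifts have the sign of $j$ and absolute value at most $W$, which proves (∗).

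We now bound $\sum_jt_j$. By (4),

$$t_j\le8h2^{-g}+W/|j|.$$

Consider the shifts whose own scan is a given scan of level $h$. If $h>1$, they are all full at level $h2^{-g}$, so there are at most $3d\,2^g/h$ of them. If $h=1$, there are at most $d$ of them. In both cases their terms $8h2^{-g}$ sum to at most $24d$. The terms $W/|j|$, summed over all of $J$, give at most $4d(1+\ln d)\le4d\log_23d$. Consequently,

$$|T_1|+\sum_{j\in J}t_j\le(48+384+4)\,d\log_23d\le\tau(d).\tag{6}$$

*Step 4: the set $T_2$.* Create $t_j$ *slots* for each shift $j$. Assigning a slot of $j$ to block $i$ costs $s_i(j)$. Let $\mu$ be a minimum-cost assignment of all slots to distinct blocks outside $T_1$. It exists by (6), since $n>\tau(d)$. Let $T_2$ be the set of blocks that it uses, and let $T=T_1\cup T_2$. Then $|T|\le\tau(d)<n$. Define $\pi$ by (3).

*Step 5: exactness.* Call a move of a $(T,\pi)$-plan *outer* if it is virtual or lies in a block of $T_2$. Among the cheapest $(T,\pi)$-plans, choose a plan $P$ that minimizes first the number of outer moves, then the number of virtual moves, and then the number of all moves. By Lemma 2, $P$ has at most $2d-1$ moves.

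Suppose that $P$ has at least $t_j$ outer moves with some shift $j$. By (3) and (5), each costs at least $\rho_j|j|$. At least $d$ of the $3d$ moves accepted in the own scan of $j$ lie in blocks unused by $P$. By (∗), some of them have total shift $bj$ with $1\le b\le t_j$. Their total cost is at most $b\rho_j|j|$. Substituting them for $b$ outer moves with shift $j$ gives a $(T,\pi)$-plan of no greater cost with fewer outer moves, a contradiction.

We can therefore place the outer moves of $P$ in distinct slots of their respective shifts. Suppose that a slot $z_0$ holds a virtual move. Given $z_\alpha$, let $i_\alpha=\mu(z_\alpha)$. If $P$ has a move in block $i_\alpha$, that move is outer, and we let $z_{\alpha+1}$ be its slot. No slot repeats, because both assignments are injective and $z_0$ holds a virtual move. The sequence thus ends at a block $i_l$ unused by $P$.

Let $j_\alpha$ be the shift of $z_\alpha$, and let $i^*\notin T$ attain the minimum (3) for $j_0$. We could modify $\mu$ by assigning $z_0$ to $i^*$ and $z_\alpha$ to $i_{\alpha-1}$ for $\alpha\in[1:l]$. Since $\mu$ is optimal,

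$$\sum_{\alpha=0}^{l}s_{i_\alpha}(j_\alpha)\le\pi_{j_0}+\sum_{\alpha=1}^{l}s_{i_{\alpha-1}}(j_\alpha).$$

The right-hand side is the cost of the moves of $P$ in the slots $z_0,\dots,z_l$. Replace these moves by $(i_0,j_0),\dots,(i_l,j_l)$. The cost does not increase, the number of outer moves is unchanged, and one virtual move disappears. This is again a contradiction.

Hence $P$ has no virtual moves and is an ordinary plan, so $\sigma(T,\pi)\ge\sigma$. By Observation 1, $T$ is exact. □

The algorithm tries every possible exact set, together with its options and prices.

**Algorithm 1.**

*Preprocessing:* Compute the values $f_i(U,k)$ and the set $\Gamma$. Set $\tau=4d+1$ if at most one block has more than one element, and $\tau=\min\{4d^2,\tau(d)\}$ otherwise.

*Enumeration:* Consider every combination of

- a number $\gamma\in\Gamma$ and an integer $r\in[0:d-1]$;
- a set $T$ of at most $\tau$ blocks, with one option for each of them;
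- a vector $\pi$ in which each $\pi_j$ is $\infty$ or the slack of some option for the shift $j$.

For each combination, do the following.

1. In each block of $T$, allow only the chosen option. In every other block, allow the options whose slack for each $j\in J$ is at least $\pi_j$.
2. Find a $(\gamma,r)$-configuration of minimum value $\Phi$ that uses only allowed options. This is done by dynamic programming over the blocks, with the partial sums of $|U_i|$ and of $k_i$ as the state.
3. If such a configuration exists, evaluate the set that it represents by (1).

*Output:* an evaluated set with the smallest worst-case regret.

**Theorem 1.** *Algorithm 1 solves Problem BLOCK($d$) using at most $4^dn$ linear optimizations over the sets $SS_i$ and $(2^dm)^{O(d\log2d)}$ further arithmetic operations. If at most one block has more than one element, the latter bound is $(2^dm)^{O(d)}$. In particular, Problem BLOCK($d$) is polynomially solvable for every fixed $d$.*

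*Proof.* Let $X^*$ be optimal. By Lemma 1, it is represented by a $(\gamma,r)$-configuration with $\gamma\in\Gamma$. Let $\Phi^*$ and $\sigma^*$ be the value and the minimum plan cost of this configuration. By Lemmas 3 and 5, it has an exact set $T$ with $|T|\le\tau$. Let $\pi$ be given by (3).

Consider the iteration with these $\gamma,r,T,\pi$ and with the options of this configuration on $T$. The configuration is allowed, so Step 2 of the algorithm returns one with $\Phi\le\Phi^*$. The returned configuration has the same options on $T$ and slacks at least $\pi$ elsewhere. By Observation 1, its minimum plan cost satisfies $\sigma\ge\sigma(T,\pi)=\sigma^*$. By (2), the set $X$ that it represents satisfies

$$Z(X)=\Phi+\gamma r-\sigma\le\Phi^*+\gamma r-\sigma^*=Z^*.$$

For each $\gamma$ there are at most $Q=2^d(d+1)n$ options in total. Hence there are at most $d|\Gamma|(Q+1)^{\tau+2d}$ iterations, each using a number of operations polynomial in $Q$. All numbers computed have length polynomial in the input size. □

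We have not tried to optimize the constants. For $d=1$, the algorithms of [1,4] are much faster.

## 4. The case of one block among intervals

We now show that the exponent must grow with $d$, under standard assumptions. Let **Problem ONE($d$)** be the special case of Problem BLOCK($d$) in which one block has $d$ elements and two scenarios, and every other block is a single element with an interval of weights. Recall that ETH asserts that, for some $\varepsilon>0$, 3-SAT with $v$ variables cannot be solved in time $O(2^{\varepsilon v})$.

**Theorem 2.** *Problem ONE($d$) is W[1]-hard with parameter $d$. If ETH holds, there is a $\delta>0$ such that, for every fixed $d\ge2$, it cannot be solved in time $O(m^{\delta d}\beta^{O(1)})$, where $\beta$ is the maximum bit length of the weights.*

*Proof.* We reduce from the following problem, which is W[1]-hard in $d$ [5].

**Problem $d$-SUM.** Given integers $a_1,\dots,a_N$ with $N>d$, is there a set $C\subseteq[1:N]$ with $|C|=d$ and $a(C):=\sum_{e\in C}a_e=0$?

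The version with a target $K$ reduces to this one by replacing each $a_e$ with $da_e-K$.

*Reduction.* Let $d\ge2$, and put

$$M=3\max_e|a_e|+1,\qquad R=(2N-d-2)M+\sum_{e=1}^Na_e,\qquad L=R+3M.$$

Note that $R>0$. Set $p=N$. There are $m=2N-1$ elements:

- $N$ *candidates*, where candidate $e$ has the interval $[-M-a_e,\ 2a_e]$;
- $N-d-1$ *fillers*, each with the interval $[-L,M]$;
- a block $\{e_0\}\cup H$ with $|H|=d-1$ and the following two scenarios.

| | $e_0$ | each element of $H$ |
|---|---|---|
| Scenario I | $-L$ | $-M$ |
| Scenario II | $(d-1)M$ | $L$ |

Call $X\in A$ *regular* if it contains $e_0$ and all fillers, and no element of $H$. We first show that $Z(X)>R$ for every other $X$. Under any scenario, the regret of $X$ is at least $w_x-w_y$ for all $x\in X$ and $y\notin X$.

If $X$ omits a filler $y$, take Scenario II, with $y$ at $-L$ and the other fillers at $M$. If $X$ omits $y=e_0$, take Scenario I with all fillers at $M$. In both cases $w_y=-L$ and all other weights exceed $-2M$, so $Z(X)>L-2M>R$. If $X$ contains an element of $H$, then it omits a candidate, and Scenario II gives $Z(X)\ge L-M>R$.

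Now let $X$ be regular. It contains a set $C$ of exactly $d$ candidates. Whichever scenario is chosen for the block, the regret is largest when the interval weights are at their upper ends on $X$ and at their lower ends outside $X$.

In Scenario I, the $N$ lightest elements are then $e_0$, the elements of $H$, and the candidates outside $C$. The regret is

$$2a(C)+(N-d-1)M+(d-1)M+\sum_{e\in[1:N]\setminus C}(M+a_e)=R+a(C).$$

In Scenario II, the $N$ lightest elements are the candidates. The regret is

$$(d-1)M+(N-d-1)M+\sum_{e\in[1:N]\setminus C}(M+a_e)=R-a(C).$$

Thus $Z(X)=R+|a(C)|$, and $Z^*\le R$ exactly when the instance of $d$-SUM has a solution. This proves W[1]-hardness.

The second statement follows from the known ETH lower bound for $d$-SUM [11]. We recall the argument in the form needed here. By the sparsification lemma [8] and the textbook reduction from 3-SAT, ETH gives a $\delta_0>0$ such that SUBSET SUM with $q$ positive integers of $O(q)$ bits cannot be solved in time $O(2^{\delta_0q})$.

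Divide the $q$ integers into $d$ groups of nearly equal size, and list the subset sums of each group. Let $B$ exceed both the target and $d$ times the sum of all the integers. For each $l\in[0:d-1]$, add $B(d+1)^l$ to the members of list $l$ and to the target. Any $d$ listed numbers that reach the new target must include exactly one from each list.

For fixed $d$, we obtain an equivalent instance of $d$-SUM with $N=O(2^{q/d})$ numbers of $O(q)$ bits. An algorithm as in the theorem would therefore solve SUBSET SUM in time $2^{\delta q}q^{O(1)}$. For $\delta=\delta_0/2$ this is impossible. □

## 5. The case of general linear constraints

Suppose now that $SS$ is a nonempty polytope given by rational linear equations and inequalities. The *dependence graph* of this system has vertex set $E$. Two elements are adjacent if their weights both have nonzero coefficients in some constraint. A class of graphs is *hereditary* if it is closed under isomorphism and under taking induced subgraphs.

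Let **Problem ROB($\mathcal G$)** be Problem ROB restricted to systems whose dependence graph belongs to $\mathcal G$. The interval problem corresponds to the class of edgeless graphs. The hardness part of the next theorem adapts the line-segment reduction of [1, Sect. 4].

**Theorem 3.** *Let $\mathcal G$ be a hereditary class of graphs. If the connected components of the graphs in $\mathcal G$ have bounded size, Problem ROB($\mathcal G$) is polynomially solvable. Otherwise it is NP-hard.*

*Proof.* The polytope $SS$ is a Cartesian product over the components of the dependence graph. If these have at most $d$ vertices, Theorem 1 applies.

Otherwise, $\mathcal G$ contains arbitrarily large connected graphs. A large connected graph has a long induced path or a vertex of large degree. In the second case, Ramsey's theorem gives a large induced star or clique. Since $\mathcal G$ is hereditary, it contains all paths, all stars, or all cliques. We can therefore construct in polynomial time a connected graph $G\in\mathcal G$ on any given ground set $E$.

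Problem ROB with two scenarios $S_1,S_2$ is NP-hard [1, Theorem 4]. Adding a constant to all weights of $S_2$ changes no regret, so we may assume that $\Delta_e=w_e^{S_2}-w_e^{S_1}>0$ for every $e$. Consider the system

$$w_e^{S_1}\le w_e\le w_e^{S_2}\quad(e\in E),\qquad\frac{w_e-w_e^{S_1}}{\Delta_e}=\frac{w_{e'}-w_{e'}^{S_1}}{\Delta_{e'}}\quad(ee'\text{ an edge of }G).$$

Its dependence graph is $G$. Since $G$ is connected, the system describes the segment from $S_1$ to $S_2$. The regret of a fixed $X$ is convex in the scenario, so its maximum over the segment is attained at an endpoint. The two instances thus have the same function $Z$. □

*Remark.* Bounded degree or bounded treewidth of the dependence graph does not help, since the problem is already NP-hard on paths.

## 6. Conclusion

Minmax-regret selection stays polynomially solvable when the box of intervals is replaced by any product of finite lists or polytopes over blocks of bounded size. The shape of the factors does not matter. Unless P = NP, no other hereditary class of dependence graphs is tractable.

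Under ETH, the best possible exponent of $m$ is $\Theta(d)$ when only one block has more than one element. For general blocks we have placed it between $\Omega(d)$ and $O(d\log2d)$, and the logarithmic gap remains open. It would be closed by showing that every configuration has an exact set of size $O(d)$.
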